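# A Short Proof of Asymptotic Normality for Multi-Kink Quantile Regression with Common Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Wan, Zhang and Zhong (2024) estimate a multi-kink quantile regression model for panel data by fitting each individual, grouping the estimates by binary segmentation, and refitting the whole panel. Their main theorem says that, given the numbers of kink points, the final estimators are asymptotically normal at the square root of the total sample size. We give a short, self-contained proof. One Lipschitz bound for the remainder of the quantile loss yields consistency, the rate and the linear expansion, for the individual and the pooled fits alike. Exact recovery of the groups follows by comparing partial sums with a semicircle. We assume independent individuals with strongly mixing observations, slightly more than two moments for the covariates, standard density and identification conditions, a fixed number of separated groups of comparable size, a suitable threshold, and a growth condition on the number of individuals.

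**Keywords:** Asymptotic normality, binary segmentation, homogeneity pursuit, kink regression, panel data, quantile regression.

## 1 Introduction

A model for panel data has to allow for nonlinear effects and for differences between individuals without using too many parameters. Kink regression meets the first need with a continuous, piecewise linear function whose knots are unknown (Li et al., 2011; Hansen, 2017; Zhong et al., 2021). Homogeneity pursuit meets the second by learning from the data which coefficients are equal (Ke et al., 2015; Ke et al., 2016; Lian et al., 2021; Wang and Su, 2021). Sun et al. (2024) combined the two in a multi-kink quantile regression (MKQR) model with common structure. Their main result, Theorem 4.2, gives the limiting distribution of the final estimators when the numbers of kink points are known.

There are two obstacles to proving it. The first is that the loss is neither smooth nor convex. For a single sample, Li et al. (2011) and Zhong et al. (2021) first prove consistency and then linearize the discontinuous score uniformly, drawing on He and Shao (1996). For independent, identically distributed data one may instead follow consistency with Theorem 5.23 of van der Vaart (1998), which rests on maximal inequalities for empirical processes. A panel requires more, since its observations are dependent and heterogeneous and the preliminary estimators must be accurate for all individuals at once. The second obstacle is that binary segmentation must locate every group boundary exactly, although sorting has made the errors dependent.

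The proof given here is simpler in two respects. First, a single inequality, (B.6) below, bounds the estimation error by centred sums of fixed functions of the data. It needs no prior consistency theorem, no chaining, no entropy bound and no subgradient condition, and it serves both estimation stages. Second, the analysis of binary segmentation is one deterministic lemma, which shows by concavity that a best cut cannot fall inside a group. The only probability results cited in the proof are a covariance inequality and a central limit theorem for linear sums.

Several ingredients are classical. The use of a net of fixed size on each dyadic scale is due to Huber (1967). Expanding the criterion rather than the score, and then completing the square, follows Pollard (1985). The integral formula for the quantile loss is that of Knight (1998). Venkatraman (1992) showed that a noiseless CUSUM statistic is maximized at a change point, and our Lemma B.4 is a quantitative version of this fact for sorted, noisy values.

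Sun et al. (2024) state their conditions (C1)–(C7) and their proofs in a separate supplement, which we were unable to consult. We therefore state our own conditions in full and cannot compare the two lists line by line. Ours are uniform versions of the usual assumptions for kink quantile regression. They allow serial dependence, unbounded covariates, unequal sample sizes, a diverging number of individuals and shrinking gaps between groups. As in their Theorem 4.2, the numbers of kink points are taken as given.

Section 2 describes the model, Section 3 the estimators and Section 4 the results. The conditions and all proofs are in the Supplement at the end of this paper.

## 2 Modelling Strategy

For individual $i=1,\dots,m$ and time $j=1,\dots,n_i$, we observe a response $y_{ij}$ and covariates $w_{ij}=(x_{ij},z_{ij}^{\mathrm T})^{\mathrm T}$, with $x_{ij}\in\mathbb R$ and $z_{ij}\in\mathbb R^p$. Put $N=\sum_i n_i$. For $\vartheta=(c,\alpha_1,\dots,\alpha_{K+1},\gamma^{\mathrm T},t_1,\dots,t_K)^{\mathrm T}$, let

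$$
Q(w;\vartheta)=c+\alpha_1x+\sum_{k=1}^{K}\beta_k(x-t_k)_+ +z^{\mathrm T}\gamma,\qquad \beta_k=\alpha_{k+1}-\alpha_k. \tag{2.1}
$$

The $\tau$th conditional quantile of $y_{ij}$ given $w_{ij}$ is $Q(w_{ij};\vartheta_i)$. Here $\vartheta_i$ has $K_i$ kink points, and its components are written $c_{i,1}$, $\alpha_{i,k}$, $\gamma_{i,k}$ and $t_{i,k}$.

These parameters form four *families*: intercepts, slopes, coefficients of $z$, and kink points. Each family is partitioned into unknown *groups* of parameters with the same value. Collect the values of all groups in $\theta_0\in\mathbb R^d$, in increasing order within each family. The common structure is then

$$
\vartheta_i=P_i\theta_0,\qquad i=1,\dots,m, \tag{2.2}
$$

where each row of $P_i$ has one entry equal to one and all others zero.

## 3 Estimation Procedure

We recall the procedure of Sun et al. (2024), with the $K_i$ given. Let $\psi(v)=\tau-I(v<0)$, $\rho(v)=v\psi(v)$ and $L_i(\vartheta)=\sum_j\rho\{y_{ij}-Q(w_{ij};\vartheta)\}$. All minimizers below are global and are chosen measurably.

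**Stage 1. Preliminary estimation.** Let $\tilde\vartheta_i$ minimize $L_i$ over a compact set $\Theta_i$.

**Stage 2. Homogeneity pursuit.** Sort the preliminary estimates in each family. For a segment $a_1\le\dots\le a_n$ of the sorted list, define

$$
\Delta(k)=\sqrt{\frac{k(n-k)}{n}}\left(\frac1{n-k}\sum_{l>k}a_l-\frac1k\sum_{l\le k}a_l\right),\qquad 1\le k<n. \tag{3.1}
$$

Begin with the whole list. If $\max_k\Delta(k)$ exceeds the family's threshold $\delta$, cut at a maximizer and treat the two pieces in the same way. The final pieces are the estimated groups, and they determine matrices $\widehat P_i$ as in (2.2).

The procedure also has a refinement, carried out first. The slopes are segmented, a kink is removed whenever its two adjacent slopes fall in one group, and Stage 1 is repeated.

**Stage 3. Final estimation.** Let $\widehat\theta$ minimize $\sum_iL_i(\widehat P_i\theta)$ subject to $\widehat P_i\theta\in\Theta_i$ for all $i$; define it arbitrarily if no $\theta$ is feasible. The components of $\widehat P_i\widehat\theta$ are the final estimators $\widehat c_{i,1}$, $\widehat\alpha_{i,k}$, $\widehat\gamma_i$ and $\widehat t_{i,k}$.

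## 4 Asymptotic Properties

Let $e_{ij}=y_{ij}-Q(w_{ij};\vartheta_i)$, with conditional density $f_{ij}(\cdot\mid w_{ij})$ near zero. Let $h_{ij}$ be the gradient of $Q(w_{ij};\cdot)$ at $\vartheta_i$, which exists almost surely. Define

$$
\Sigma_i=\frac1{n_i}\sum_jE\{f_{ij}(0\mid w_{ij})h_{ij}h_{ij}^{\mathrm T}\},\qquad
\Omega_i=\frac1{n_i}\operatorname{Var}\Big\{\sum_j\psi(e_{ij})h_{ij}\Big\},
$$

$$
\Sigma=\sum_i\frac{n_i}{N}P_i^{\mathrm T}\Sigma_iP_i,\qquad
\Omega=\sum_i\frac{n_i}{N}P_i^{\mathrm T}\Omega_iP_i,\qquad
V=\Sigma^{-1}\Omega\Sigma^{-1}.
$$

Limits are taken as $\underline n=\min_in_i\to\infty$, with $m$ fixed or diverging. Conditions (A1)–(A4) of Section A concern the parameter sets, dependence, moments, densities and identification. Conditions (A5)–(A6) concern the group sizes, the gaps, the thresholds and the growth of $m$.

We begin with the preliminary estimators.

**Theorem 4.1.** *(Overfitting case).* Under (A1)–(A4), given the true $K_i$, we have $\max_i n_iE|\tilde\vartheta_i-\vartheta_i|^2=O(1)$ and, for each $i$,

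$$
n_i^{1/2}(\Sigma_i^{-1}\Omega_i\Sigma_i^{-1})^{-1/2}(\tilde\vartheta_i-\vartheta_i)\xrightarrow{d}N(0,I).
$$

This gives the limits in part (1) of Theorem 4.1 of Sun et al. (2024). We now state the main theorem.

**Theorem 4.2.** *(Correct-fitting case).* Under (A1)–(A6), given the true $K_i$, Stage 2 returns the four true partitions with probability tending to one. Moreover,

$$
N^{1/2}(\widehat\theta-\theta_0)=\Sigma^{-1}N^{-1/2}\sum_{i,j}\psi(e_{ij})P_i^{\mathrm T}h_{ij}+o_p(1), \tag{4.1}
$$

the eigenvalues of $V$ are bounded away from zero and infinity, and $N^{1/2}V^{-1/2}(\widehat\theta-\theta_0)\xrightarrow{d}N(0,I_d)$. In particular,

$$
\begin{aligned}
N^{1/2}\sigma_{c,i1}^{-1}(\widehat c_{i,1}-c_{i,1})&\xrightarrow{d}N(0,1),\\
N^{1/2}\sigma_{\alpha,ik}^{-1}(\widehat\alpha_{i,k}-\alpha_{i,k})&\xrightarrow{d}N(0,1),\quad k=1,\dots,K_i+1,\\
N^{1/2}\Sigma_{\gamma,i}^{-1/2}(\widehat\gamma_i-\gamma_i)&\xrightarrow{d}N(0,I_p),\\
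N^{1/2}\sigma_{t,ik}^{-1}(\widehat t_{i,k}-t_{i,k})&\xrightarrow{d}N(0,1),\quad k=1,\dots,K_i,
\end{aligned}
$$

where $\sigma^2_{c,i1}$, $\sigma^2_{\alpha,ik}$, $\sigma^2_{t,ik}$ and $\Sigma_{\gamma,i}$ are the corresponding diagonal entries and diagonal block of $P_iVP_i^{\mathrm T}$. The third limit requires the $p$ components of $\gamma_i$ to lie in different groups.

**Remark 1.** The last requirement is implicit in the original statement and cannot be removed. If two components of $\gamma_i$ share a group, their estimation errors coincide with probability tending to one, so no normalizing matrix produces the limit $N(0,I_p)$. The joint limit of $\widehat\theta$ covers this case as well.

## Supplement

### A Notations and Conditions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\nu$ for the $L^\nu$ norm. The letters $C$ and $\kappa$ denote positive constants that may change from line to line and do not depend on $i$, $j$ or the sample sizes. The distributions and true parameters may vary with the sample sizes, and all conditions hold uniformly. Put $M_{ij}=1+|w_{ij}|$.

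**(A1)** The numbers $p$ and $d$ are fixed, and the $K_i$ are bounded, each being fixed. Each $\Theta_i$ is compact, lies in the ball of radius $C$ about the origin, and contains the ball of radius $\kappa$ about $\vartheta_i$.

**(A2)** Individuals are independent. For some $q>2$ and $b>q/(q-2)$, we have $E|w_{ij}|^q\le C$, and each sequence $\{(y_{ij},w_{ij})\}_j$ has strong mixing coefficients at most $Cl^{-b}$ at lag $l$. Each $x_{ij}$ has a density bounded by $C$.

**(A3)** $P(e_{ij}<0\mid w_{ij})=\tau$. The density $f_{ij}(\cdot\mid w_{ij})$ exists and is at most $C$ on $[-\kappa,\kappa]$, and
$$\sup_{i,j}E\sup_{|v|\le s}|f_{ij}(v\mid w_{ij})-f_{ij}(0\mid w_{ij})|\to0\quad\text{as }s\to0.$$

**(A4)** The eigenvalues of $\Sigma_i$ and $\Omega_i$ are at least $\kappa$. For every $\epsilon>0$ there is $\kappa_\epsilon>0$ such that $E\{L_i(\vartheta)-L_i(\vartheta_i)\}\ge\kappa_\epsilon n_i$ whenever $\vartheta\in\Theta_i$ and $|\vartheta-\vartheta_i|\ge\epsilon$.

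**(A5)** Every group $\mathcal G$ has at least $\kappa m$ members, and $\sum_{(i,k)\in\mathcal G}n_i\ge\kappa N$.

The last condition involves the tails of ordinary sample means. Let

$$
\pi_i(s)=\sup P\Big\{\Big|\sum_j(\zeta_j-E\zeta_j)\Big|\ge n_is\Big\},
$$

where the supremum is over all choices of $\zeta_j$, a function of $(y_{ij},w_{ij})$ with $|\zeta_j|\le M_{ij}$.

**(A6)** For each family, let $B$ be the smallest group size and let $g>0$ be a lower bound for the distances between its group values. Then

$$
\sum_in_i^{-1}=o(\delta^2),\qquad \delta\le \tfrac12g\sqrt B, \tag{A.1}
$$

$$
\sum_i\sum_{k\ge0}\pi_i(2^k\epsilon g)\to0\quad\text{for every }\epsilon>0. \tag{A.2}
$$

**Remark 2.** Conditions (A1)–(A4) correspond to the single-sample assumptions of Zhong et al. (2021), made uniform in $i$, with dependence allowed and fewer moments. Condition (A5) gives each group a positive share of the data, as the rate $N^{-1/2}$ requires. Condition (A.2) limits the growth of $m$. Each of the following is sufficient for it.

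(a) $\sum_in_i^{-1}=o(g^2)$. Indeed, $\pi_i(s)\le C/(n_is^2)$ by (B.1) below and Chebyshev's inequality. For bounded $m$ this follows from (A.1).

(b) The observations are independent over time, $\log(m+1)=o(\underline ng^2)$ and $m=o(\underline n^{q-1}g^q)$. Here $\pi_i(s)\le2e^{-\kappa n_is^2}+Cn_i^{1-q}s^{-q}$ by the Fuk–Nagaev inequality (Nagaev, 1979).

(c) The covariates are bounded, the mixing is geometric, and $\log(m+1)=o\{\min(\underline ng^2,\ \underline ng/\log^2\underline n)\}$. Here $\pi_i(s)\le2\exp\{-\kappa n_is^2/(1+s\log^2n_i)\}$ by Merlevède et al. (2009).

In particular, a condition of the type used by Lian et al. (2021), $m\{\log(m\underline n)/\underline n\}^{1/2}\ll\delta\ll g$, implies all of (A6) through (a).

### B Technical Lemmas

We use two standard facts. The first is Davydov's (1968) inequality: if the $\sigma$-fields of $X$ and $Y$ have strong mixing coefficient $\mathfrak a$, then $|\operatorname{Cov}(X,Y)|\le12\,\mathfrak a^{1-2/\nu}\|X\|_\nu\|Y\|_\nu$ for $\nu>2$.

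The second is a special case of the central limit theorem of Francq and Zakoïan (2005). Take a centred triangular array, bounded in $L^q$, with strong mixing coefficients at most $Cl^{-b}$, where $q>2$ and $b>q/(q-2)$. If the row sum divided by the square root of the row length has variance tending to $\sigma^2>0$, then it converges in distribution to $N(0,\sigma^2)$.

**One notation for both stages.** A *fit* means either the minimization for one individual in Stage 1, or the *pooled* minimization in Stage 3 with the true matrices $P_i$. We assume (A1)–(A4), and also (A5) for the pooled fit.

Index the $n$ observations of a fit by $a=(i,j)$. Let $u$ be the displacement of its parameter from the true value. Thus $u$ moves $\vartheta_i$ to $\vartheta_i+Pu$, where $P=I$ for an individual fit and $P=P_i$ for the pooled fit. By (A1), the feasible set $U$ satisfies $\{|u|\le\kappa\}\subset U\subset\{|u|\le s_0\}$ for a constant $s_0$.

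Fix $\nu\in(2,q)$ with $b(1-2/\nu)>1$. By Davydov's inequality, for any functions $\zeta_a$ of $(y_a,w_a)$,

$$
\operatorname{Var}\Big(\sum_a\zeta_a\Big)\le Cn\max_a\|\zeta_a\|_\nu^2. \tag{B.1}
$$

Let $(H,W)$ be $(\Sigma_i,\Omega_i)$ or $(\Sigma,\Omega)$, according to the fit. Their eigenvalues lie in $[\kappa,C]$. The upper bound follows from $|h_{ij}|\le CM_{ij}$ and (B.1). The lower bound follows from (A4) and, for the pooled fit, from

$$
\sum_in_i|P_iu|^2\ge\kappa N|u|^2. \tag{B.2}
$$

This holds by (A5), since $\sum_in_iP_i^{\mathrm T}P_i$ is diagonal with entries $\sum_{(i,k)\in\mathcal G}n_i$.

Put $h_a=P^{\mathrm T}h_{ij}$ and $\mu_a(u)=Q(w_a;\vartheta_i+Pu)-Q(w_a;\vartheta_i)$, and define the remainder

$$
r_a(u)=\rho\{e_a-\mu_a(u)\}-\rho(e_a)+\psi(e_a)h_a^{\mathrm T}u.
$$

The loss at $u$ minus the loss at $0$ is

$$
\ell(u)=\bar\ell(u)-S^{\mathrm T}u+R(u), \tag{B.3}
$$

where

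$$
\bar\ell(u)=\sum_aEr_a(u),\qquad S=\sum_a\psi(e_a)h_a,\qquad R(u)=\sum_a\{r_a(u)-Er_a(u)\}.
$$

Since $E\{\psi(e_a)\mid w_a\}=0$, we have $ES=0$ and $\bar\ell=E\ell$. Also $\operatorname{Var}(S)=nW$.

The first lemma applies one observation to both the hinge and the quantile loss: a piecewise linear function agrees with its tangent until a corner is crossed.

**Lemma B.1.** (i) For $0<s\le s_0$, the function $r_a$ is Lipschitz on $\{|u|\le s\}$ with a constant $G_a(s)$, depending only on $(y_a,w_a)$, such that $G_a(s)\le CM_a$ and $EG_a(s)\le Cs$.

(ii) Uniformly over fits, $\bar\ell(u)/n=\frac12u^{\mathrm T}Hu+o(|u|^2)$ as $u\to0$. There is a constant $\kappa_0>0$ such that $\bar\ell(u)\ge\kappa_0n|u|^2$ on $U$.

*Proof.* (i) Write $\mu_a(u)=h_a^{\mathrm T}u+D_a(u)$. Suppose $u$ changes $\beta_k$ by $b_k$ and $t_k$ by $v_k$, and put $d_k=(x_a-t_k-v_k)_+-(x_a-t_k)_+$. By (2.1),

$$
D_a(u)=\sum_k\big[b_kd_k+\beta_k\{d_k+v_kI(x_a>t_k)\}\big].
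$$

On $\{|u|\le s\}$, both $b_k$ and $d_k$ are $C$-Lipschitz and bounded by $Cs$. The expression in braces is $1$-Lipschitz, and it vanishes identically unless $|x_a-t_k|\le s$. Hence $D_a$ has Lipschitz constant $CI_a(s)$, where

$$
I_a(s)=s+\sum_kI(|x_a-t_k|\le s)\le C,\qquad EI_a(s)\le Cs.
$$

It follows that $\mu_a$ has Lipschitz constant $CM_a$.

Next let

$$
\Gamma_a(v)=\rho(e_a-v)-\rho(e_a)+\psi(e_a)v=\int_0^v\{I(e_a<y)-I(e_a<0)\}\,dy.
$$

This function is $1$-Lipschitz and vanishes for $|v|<|e_a|$. Since

$$
r_a(u)=\Gamma_a\{\mu_a(u)\}-\psi(e_a)D_a(u), \tag{B.4}
$$

we may take $G_a(s)=C\{I_a(s)+M_aI(|e_a|\le CM_as)\}$. By (A3), $P(|e_a|\le v\mid w_a)\le Cv$ for all $v>0$. Therefore $EG_a(s)\le Cs(1+EM_a^2)\le Cs$.

(ii) Let

$$
\omega_a(v)=\sup_{0<|y|\le v}\Big|\frac{P(e_a<y\mid w_a)-\tau}{y}-f_a(0\mid w_a)\Big|.
$$

By (A3), $\omega_a\le C$ and $\sup_aE\omega_a(v)\to0$ as $v\to0$. The integral formula for $\Gamma_a$ gives

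$$
\big|E\{\Gamma_a(v)\mid w_a\}-\tfrac12f_a(0\mid w_a)v^2\big|\le v^2\omega_a(|v|).
$$

The last term of (B.4) has mean zero, and $|\mu_a(u)^2-(h_a^{\mathrm T}u)^2|\le CM_aI_a(|u|)|u|^2$. Thus

$$
\big|Er_a(u)-\tfrac12E\{f_a(0\mid w_a)(h_a^{\mathrm T}u)^2\}\big|\le C|u|^2E\big\{M_a^2\omega_a(CM_a|u|)+M_aI_a(|u|)\big\}.
$$

For any $A>0$, split according to whether $M_a\le A$ and apply the Cauchy–Schwarz inequality to the second term. The last expectation is then at most $A^2E\omega_a(CA|u|)+CA^{2-q}+C|u|^{1/2}$. Letting $u\to0$ and then $A\to\infty$ proves the expansion.

For an individual fit, the lower bound follows near $0$ from the expansion, and elsewhere from (A4) and $|u|\le s_0$. Summing over $i$ and using (B.2) gives it for the pooled fit. ∎

Because the Lipschitz constant has mean of order $s$, a net of fixed size is enough at every scale.

**Lemma B.2.** For each $\eta>0$ there is an integer $J$, the same for all fits, such that for $0<s\le s_0$,

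$$
\sup_{|u|\le s}|R(u)|\le\eta ns^2+2sT(s),\qquad ET(s)^2\le CJns^{2\lambda}. \tag{B.5}
$$

Here $\lambda>0$ is a constant, and $T(s)$ is the largest absolute value of $J$ sums of the form $\sum_a(\zeta_a-E\zeta_a)$, with $\zeta_a$ a function of $(y_a,w_a)$ and $|\zeta_a|\le G_a(s)$.

*Proof.* Given $\epsilon\in(0,1)$, choose an $\epsilon s$-net $u_1,\dots,u_{J-1}$ of $\{|u|\le s\}$. Its size can be taken to depend only on $\epsilon$. Form the $J$ sums from $\zeta_a=r_a(u_l)/s$, $l<J$, and from $\zeta_a=G_a(s)$. Since $r_a(0)=0$, each satisfies $|\zeta_a|\le G_a(s)$. If $|u-u_l|\le\epsilon s$, then

$$
|R(u)|\le|R(u_l)|+\epsilon s\sum_a\{G_a(s)+EG_a(s)\}\le sT(s)+\epsilon s\{T(s)+2Cns\}.
$$

Taking $2C\epsilon\le\eta$ gives the first bound. Define $\lambda\in(0,1)$ by $1/\nu=\lambda+(1-\lambda)/q$. Hölder's inequality gives $\|G_a(s)\|_\nu\le\|G_a(s)\|_1^\lambda\|G_a(s)\|_q^{1-\lambda}\le Cs^\lambda$, and the second bound follows from (B.1). ∎

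**Lemma B.3.** Let $\widehat u$ minimize $\ell$ over $U$.

(i) $E|\widehat u|^2\le C/n$. For the fit of individual $i$ and any $\epsilon>0$, $P(|\widehat u|>\epsilon)\le C\sum_{k\ge0}\pi_i(2^k\kappa\epsilon)$.

(ii) $n^{1/2}\widehat u=H^{-1}n^{-1/2}S+o_p(1)$. For any matrix $\Pi$ that selects distinct coordinates,
$$n^{1/2}(\Pi H^{-1}WH^{-1}\Pi^{\mathrm T})^{-1/2}\,\Pi\widehat u\xrightarrow{d}N(0,I).$$

*Proof.* (i) Use Lemma B.2 with $\eta=\kappa_0/8$, and let $\mathcal S=\{2^{-k}s_0:k\ge0\}$. If $\widehat u\ne0$, choose $s\in\mathcal S$ with $s/2<|\widehat u|\le s$. Since $\ell(\widehat u)\le\ell(0)=0$, Lemma B.1(ii), (B.3) and (B.5) give

$$
\tfrac14\kappa_0ns^2\le\bar\ell(\widehat u)\le s|S|+\tfrac18\kappa_0ns^2+2sT(s).
$$

Consequently,

$$
n|\widehat u|\le ns\le C\{|S|+T(s)\}. \tag{B.6}
$$

Square this inequality and bound $T(s)^2$ by the sum over all scales:

$$
n^2E|\widehat u|^2\le C\Big\{E|S|^2+\sum_{s\in\mathcal S}ET(s)^2\Big\}\le Cn\Big(1+\sum_{s\in\mathcal S}s^{2\lambda}\Big)\le Cn.
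$$

If $|\widehat u|>\epsilon$, then (B.6) holds for some $s\in\mathcal S$ with $s>\epsilon$. At that scale, a coordinate of $S$ or one of the $J$ sums in $T(s)$ is at least $\kappa ns$ in absolute value. Each of these is a centred sum of functions bounded by $CM_a$, so this event has probability at most $C\pi_i(\kappa s)$. Summing over $s$ proves the tail bound, because $\pi_i$ is nonincreasing.

(ii) Fix $A>0$ and take $s=An^{-1/2}$ in (B.5). Then $\sup_{|u|\le s}|R(u)|\le\eta A^2+o_p(1)$ for every $\eta>0$, so this supremum is $o_p(1)$. Put $u^*=H^{-1}S/n$. By (B.3) and Lemma B.1(ii), uniformly on $\{|u|\le An^{-1/2}\}$,

$$
\ell(u)=\tfrac n2(u-u^*)^{\mathrm T}H(u-u^*)-\tfrac n2u^{*\mathrm T}Hu^*+o_p(1).
$$

Both $\widehat u$ and $u^*$ are $O_p(n^{-1/2})$, and $u^*\in U$ with probability tending to one. On that event,

$$
0\ge\ell(\widehat u)-\ell(u^*)=\tfrac n2(\widehat u-u^*)^{\mathrm T}H(\widehat u-u^*)+o_p(1).
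$$

Hence $n^{1/2}(\widehat u-u^*)=o_p(1)$.

List the observations one individual after another. Since individuals are independent, this list still has mixing coefficients at most $Cl^{-b}$. Every subsequence has a further subsequence on which $\Pi$ is constant and $H$ and $W$ converge to positive definite limits. Along it, the central limit theorem above and the Cramér–Wold device apply to $n^{-1/2}S$, which proves the last claim. ∎

It remains to study binary segmentation. The next lemma involves no probability.

**Lemma B.4.** Let $a_1\le\dots\le a_M$ be estimates of $a_1^0,\dots,a_M^0$. Suppose that the distinct values among the $a_l^0$ are at least $g$ apart and that each occurs at least $B$ times. If

$$
\max_l|a_l-a_l^0|\le\epsilon:=\frac g8\Big(\frac BM\Big)^{3/2},\qquad \sum_l(a_l-a_l^0)^2\le\delta^2\le\frac{g^2B}4,
$$

then binary segmentation with threshold $\delta$ returns the true partition.

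*Proof.* Since $2\epsilon<g$, each true group is a block of consecutive indices. Consider a segment made of whole blocks, and relabel it $a_1,\dots,a_n$. By induction on the cuts, it suffices to show that the segment is left uncut if it is one block, and is otherwise cut between two blocks. Let $\Delta^*=\max_k\Delta(k)$.

The weights in (3.1) sum to zero and their squares sum to one. For a single block, the Cauchy–Schwarz inequality therefore gives $\Delta^*\le\delta$, and no cut is made.

If there are several blocks, evaluating (3.1) at a boundary gives

$$
\Delta^*\ge\sqrt{B/2}\,(g-2\epsilon)>\tfrac12g\sqrt B\ge\delta, \tag{B.7}
$$

so a cut is made. Suppose that a maximizer $k$ splits a block $\{k_1+1,\dots,k_2\}$, so that $k_1<k<k_2$. With $\bar a$ the mean of the segment, put

$$
\Phi(j)=\sum_{l\le j}(\bar a-a_l),\qquad \phi(j)=\sqrt{j(n-j)}.
$$

Then $\Delta(j)=\sqrt n\,\Phi(j)/\phi(j)$ for $0<j<n$. Thus $\Phi\le\Delta^*\phi/\sqrt n$ on $\{0,\dots,n\}$, with equality at $k$. Writing

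$$
[F]=\frac{F(k)-F(k_1)}{k-k_1}-\frac{F(k_2)-F(k)}{k_2-k}
$$

for the drop in slope of a function $F$, we obtain $[\Phi]\ge\Delta^*[\phi]/\sqrt n$.

Now $[\Phi]$ is the difference of two averages from the same block, so $[\Phi]\le2\epsilon$. The semicircle $\phi$ satisfies $\phi''=-n^2/(4\phi^3)\le-2/n$. Hence $\phi(j)+j^2/n$ is concave, and $[\phi]\ge(k_2-k_1)/n\ge B/n$. It follows that

$$
\Delta^*\le2\epsilon n^{3/2}/B\le\tfrac14g\sqrt B,
$$

which contradicts (B.7). ∎

### C Proofs of Theorems

*Proof of Theorem 4.1.* Apply Lemma B.3 to the fit of individual $i$. ∎

*Proof of Theorem 4.2.* Fix a family and let $M$ be its size. By (A1) and (A5), $B/M\ge\kappa$. By Lemma B.3(i) and (A6),

$$
E\sum_i|\tilde\vartheta_i-\vartheta_i|^2\le C\sum_in_i^{-1}=o(\delta^2),
$$

$$
P\Big\{\max_i|\tilde\vartheta_i-\vartheta_i|>\frac g8\Big(\frac BM\Big)^{3/2}\Big\}\le C\sum_i\sum_{k\ge0}\pi_i(2^k\kappa g)\to0.
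$$

Hence, with probability tending to one, Lemma B.4 applies to all four families.

Adjacent slopes of an individual are different, since otherwise the component of $h_{ij}$ for that kink would vanish and $\Sigma_i$ would be singular. So on the same event the refinement removes no kink, and $\widehat P_i=P_i$ for every $i$. Then $\widehat\theta-\theta_0$ minimizes the pooled loss.

Lemma B.3(ii) for the pooled fit gives (4.1). It gives the joint limit with $\Pi=I_d$, and the four displayed limits with $\Pi$ equal to the appropriate rows of $P_i$. The bounds on the eigenvalues of $V$ follow from those on $H=\Sigma$ and $W=\Omega$. ∎

## References

Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13:691–696.

Francq, C. and Zakoïan, J.-M. (2005). A central limit theorem for mixing triangular arrays of variables whose dependence is allowed to grow with the sample size. *Econometric Theory*, 21:1165–1171.

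Hansen, B. E. (2017). Regression kink with an unknown threshold. *Journal of Business & Economic Statistics*, 35:228–240.

He, X. and Shao, Q.-M. (1996). A general Bahadur representation of M-estimators and its application to linear regression with nonstochastic designs. *The Annals of Statistics*, 24:2608–2630.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1:221–233.

Ke, Y., Li, J., and Zhang, W. (2016). Structure identification in panel data analysis. *The Annals of Statistics*, 44:1193–1233.

Ke, Z. T., Fan, J., and Wu, Y. (2015). Homogeneity pursuit. *Journal of the American Statistical Association*, 110:175–194.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics*, 26:755–770.

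Li, C., Wei, Y., Chappell, R., and He, X. (2011). Bent line quantile regression with application to an allometric study of land mammals' speed and mass. *Biometrics*, 67:242–249.

Lian, H., Qiao, X., and Zhang, W. (2021). Homogeneity pursuit in single index models based panel data analysis. *Journal of Business & Economic Statistics*, 39:386–401. arXiv:1706.00857.

Merlevède, F., Peligrad, M., and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, IMS Collections, 5:273–292.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *The Annals of Probability*, 7:745–789.

Pollard, D. (1985). New ways to prove central limit theorems. *Econometric Theory*, 1:295–313.

Sun, Y., Wan, C., Zhang, W., and Zhong, W. (2024). A multi-kink quantile regression model with common structure for panel data analysis. *Journal of Econometrics*, 105304.

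van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Venkatraman, E. S. (1992). *Consistency Results in Multiple Change-Point Problems*. PhD thesis, Stanford University.

Wang, W. and Su, L. (2021). Identifying latent group structures in nonlinear panels. *Journal of Econometrics*, 220:272–295.

Zhong, W., Wan, C., and Zhang, W. (2021). Estimation and inference for multi-kink quantile regression. *Journal of Business & Economic Statistics*, doi:10.1080/07350015.2021.1901720. arXiv:2006.07924.
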